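# THE SIZE OF APPROXIMATE UNIQUENESS SETS FOR MAÑÉ HAMILTONIANS WITHOUT EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujita and Ishii characterized the sets to which a minimization formula can be restricted without changing its values. We ask how many points are needed when an error $\varepsilon$ is allowed. We consider the equation $\frac12|Du|^2+X\cdot Du=0$ on $\mathbb T^n$, $n\ge3$, where $X$ is a $C^k$ vector field without zeros, and set $\theta=\frac{n-2}2+\frac1{2k}$. For $1<k\le2$ we prove that $\varepsilon^{-\theta}$ points suffice, up to a logarithmic factor. For every $1<k\le\infty$ we construct a field which needs at least $\varepsilon^{-\theta+o(1)}$ points. In particular, for $C^2$ fields without zeros, the largest possible upper box dimension of the Mather quotient is exactly $(2n-3)/4$.

## 1. Introduction

The subject of this paper is the formula
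$$u(x)=\inf_{y\in A}\big(d(x,y)+u(y)\big)\quad\text{for }x\in\Omega,\tag{1.1}$$
and the number of points $y$ that it really uses. Here $A\subset\Omega$ is nonempty, and $d:\Omega\times\Omega\to\mathbb R$ vanishes on the diagonal and satisfies the triangle inequality. Following Fujita and Ishii [4], we write $\mathrm I_A(u)(x)$ for the right side and $\mathcal S(A)$ for the set of real functions satisfying (1.1). We write $\widehat A$ for the metric quotient of $A$ under $\lambda(x,y)=d(x,y)+d(y,x)$.

A set $D$ is a *uniqueness set* if $\mathrm I_D(u)=u$ for all $u\in\mathcal S(A)$. By [4, Theorem 2.8], this holds exactly when $\widehat D$ is dense in $\widehat A$, so $D$ cannot be finite when $\widehat A$ is infinite. We call $D$ an *$\varepsilon$-uniqueness set* if
$$\mathrm I_D(u)\le u+\varepsilon\quad\text{for all }u\in\mathcal S(A),$$
and denote by $N(\varepsilon)$ the least cardinality of such a set. It is the covering number of $\widehat A$, and its upper growth exponent is the upper box dimension of $\widehat A$.

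We study $N(\varepsilon)$ for the equation associated with Mañé's Hamiltonian,
$$\tfrac12|Du|^2+X(x)\cdot Du=0\quad\text{in }\Omega=\mathbb T^n.\tag{1.2}$$
Here $d(x,y)$ is the infimum of the action
$$J(\gamma)=\tfrac12\int|\dot\gamma-X(\gamma)|^2\,dt$$
over absolutely continuous curves from $y$ to $x$, of any duration. The set $A$ is the Aubry set. It consists of the points through which pass loops of duration at least $1$ and arbitrarily small action. Then $\mathcal S(A)$ is the set of viscosity solutions of (1.2), and $\widehat A$ is the Mather quotient. We refer to [3, 6] for these facts, and to [10] for another approach to uniqueness sets.

Mather's estimate $\lambda(a,y)\le C|a-y|^2$ for $a\in A$ gives $N(\varepsilon)=O(\varepsilon^{-n/2})$. If $X$ has no zeros, passing to transversals, as in Mather [8] and Fathi, Figalli and Rifford [2], lowers the exponent to $(n-1)/2$. For $C^\infty$ Tonelli Hamiltonians, the parts of $\widehat A$ coming from equilibria and periodic orbits have Hausdorff dimension zero [2, Theorems 1.2 and 1.4]. The large quotients in [1, 9] come from Hamiltonians whose differentiability is limited in terms of $n$. Sorrentino [12] asked more generally how the dimension of the quotient is related to the regularity and to $n$.

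Let $n\ge3$, understand $C^k$ in the Hölder sense when $k$ is not an integer, and put
$$\theta(n,k)=\frac{n-2}2+\frac1{2k}.$$
We prove that, among $C^k$ fields without zeros and for $1<k\le2$, the worst growth exponent of $N(\varepsilon)$ is exactly $\theta(n,k)$. Thus the exponent $(n-1)/2$ is never attained in these classes, and for $C^2$ fields the right one is $(2n-3)/4$.

Our examples exist for all $1<k\le\infty$. They show that no amount of smoothness brings the worst exponent below $(n-2)/2$. Their large quotients are produced by periodic orbits, so [2, Theorem 1.4] has no analogue for box dimension. For $k>2$ we do not determine the exact exponent, and we do not treat fields with zeros.

The upper bound assigns disjoint thin ellipsoids to well separated points of $A$. Their volume is controlled by a variant of the log-determinant estimate of Lai and Wei [7]. The examples use two known devices: Moore's encoding of stacks by real coordinates [11], and the appearance of Hénon-like maps as rescaled return maps near homoclinic tangencies, for which we follow Turaev [13].

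Section 2 contains the upper bound and the determination of the exponent. Section 3 contains the examples.

## 2. Main results

We begin in the abstract setting. By [4, Section 2], every $u\in\mathcal S(A)$ satisfies $u(x)-u(y)\le d(x,y)$, so that $u\le\mathrm I_D(u)$. Also $d(\cdot,a)\in\mathcal S(A)$ for $a\in A$. The following is a quantitative reading of the proof of [4, Theorem 2.8].

**Proposition 2.1.** *For every nonempty $D\subset\Omega$,*
$$\sup_{u\in\mathcal S(A)}\ \sup_\Omega\big(\mathrm I_D(u)-u\big)=\sup_{a\in A}\ \inf_{z\in D}\lambda(a,z).$$

*Proof.* For $u\in\mathcal S(A)$ we have $d(x,z)+u(z)\le d(x,a)+u(a)+\lambda(a,z)$. Taking the infimum over $z\in D$ and then over $a\in A$ gives one inequality. For the other, take $u=d(\cdot,a)$ and evaluate at $a$. □

From now on we consider (1.2), with $n\ge3$ and $m=n-1$. We denote the flow of $X$ by $\phi_t$. The letters $C,c$ stand for positive constants depending only on $n$, $k$ and $X$. The function $d$ is nonnegative and Lipschitz continuous. Replacing $X$ by $-X$ interchanges its arguments and preserves $A$ and $\lambda$.

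We use two elementary estimates. The curve $s\mapsto\phi_s(y)+\frac s\tau(y'-\phi_\tau(y))$ shows that
$$d(y',y)\le C|y'-\phi_\tau(y)|^2\quad\text{for }\tfrac14\le\tau\le2.\tag{2.1}$$
By Gronwall's inequality, if $\gamma$ is defined on an interval of length at most $2$, then for any $t,t'$ in that interval,
$$|\gamma(t')-\phi_{t'-t}(\gamma(t))|^2\le CJ(\gamma).\tag{2.2}$$

We also record a standard fact.

**Lemma 2.2.** *If $a\in A$, then $\lambda(\phi_t(a),a)=0$ for all $t\in\mathbb R$.*

*Proof.* Take loops $\gamma_i$ of duration at least $1$ with $\gamma_i(0)=a$ and $J(\gamma_i)\to0$, and extend them periodically. Then $\lambda(\gamma_i(t),a)\le J(\gamma_i)$. Repeated use of (2.2) gives $\gamma_i(t)\to\phi_t(a)$. □

In the rest of this section, $X$ has no zeros and is of class $C^k$, with $1<k\le2$. There is $\tau_0\in(0,\frac14]$ such that the flow boxes
$$(\tau,\xi)\mapsto\phi_\tau(x+\xi),\qquad|\tau|\le\tau_0,\quad\xi\perp X(x),\quad|\xi|\le\tau_0,$$
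are embeddings, uniformly $C^k$ together with their inverses.

Fix $a\in A$, and set $x_i=\phi_i(a)$ and $\Sigma_i=X(x_i)^\perp$ for $i\in\mathbb Z$. Let $f_i$ be the Poincaré map from $x_i+\Sigma_i$ to $x_{i+1}+\Sigma_{i+1}$ with flight time near $1$, written in the variable $\xi$. Put $P_i=Df_i(0)$. For a small $\rho>0$ independent of $a$ and $i$, we have $\|P_i^{\pm1}\|\le C$ and
$$|f_i^{\pm1}(\xi)-P_i^{\pm1}\xi|\le C|\xi|^k\quad\text{for }|\xi|\le\rho.\tag{2.3}$$

For a sequence $\xi=(\xi_s,\dots,\xi_t)$ with $\xi_i\in\Sigma_i$ and $s<t$, put $\|\xi\|=\big(\sum|\xi_i|^{2k}\big)^{1/(2k)}$ and
$$\Delta^+(\xi)=\Big(\sum_{i=s}^{t-1}|\xi_{i+1}-P_i\xi_i|^2\Big)^{1/2},\qquad
\Delta^-(\xi)=\Big(\sum_{i=s}^{t-1}|\xi_i-P_i^{-1}\xi_{i+1}|^2\Big)^{1/2}.$$
The seminorms $\Delta^+$ and $\Delta^-$ are equivalent, with constants independent of $s$ and $t$.

**Lemma 2.3.** *The following hold if $\rho$ is small enough.*

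(i) *If $\|\xi\|\le\rho$ and $|\tau|\le\frac12$, then*
$$d\big(\phi_\tau(x_t+\xi_t),\,x_s+\xi_s\big)\le C\big(\Delta^+(\xi)^2+\|\xi\|^{2k}\big).$$

(ii) *Let $\gamma:(-\infty,\sigma]\to\mathbb T^n$ satisfy $J(\gamma)\le\rho^2$ and $\gamma(\sigma)=x_{i+1}+\zeta'$, where $\zeta'\in\Sigma_{i+1}$ and $|\zeta'|\le\rho$. Then there are $\sigma'<\sigma$ and $\zeta\in\Sigma_i$ such that $\gamma(\sigma')=x_i+\zeta$ and*
$$|\zeta-P_i^{-1}\zeta'|^2\le C\big(J(\gamma|_{[\sigma',\sigma]})+|\zeta'|^{2k}\big).$$

*Proof.* (i) Apply (2.1) and (2.3) to each step, adding $\tau$ to the flight time of the last one, and use the triangle inequality.

(ii) By (2.2), $\gamma(\sigma-\tau)$ stays within $C\rho$ of $\phi_{-\tau}(x_{i+1})$ for $0\le\tau\le2$. Hence it meets $x_i+\Sigma_i$, inside the flow box at $x_i$, for some $\tau$ with $|\tau-1|\le\tau_0/2$. Put $\sigma'=\sigma-\tau$. The projection of the flow box onto $\Sigma_i$ is Lipschitz. It sends $\gamma(\sigma')$ to $\zeta$ and $\phi_{-\tau}(\gamma(\sigma))$ to $f_i^{-1}(\zeta')$. Now use (2.2) on $[\sigma',\sigma]$, and (2.3). □

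We next study the linearized problem. Define
$$M^+(s,t)=\max\{\|\xi\|:\xi_s=0,\ \Delta^+(\xi)\le1\},$$
$$M^-(s,t)=\max\{\|\xi\|:\xi_t=0,\ \Delta^-(\xi)\le1\},$$
$$\Gamma(s,t)=\{\xi_t:\xi_s=0,\ \Delta^+(\xi)\le1\}\subset\Sigma_t.$$
Both $M^\pm$ are nondecreasing with respect to the interval $[s,t]$. Indeed, a sequence can be extended by zero on the side where it vanishes, and by the linear evolution on the other side. Moreover $M^\pm(s,s+1)=1$, and for $t-s\ge2$,
$$M^+(s,t)\le CM^+(s,t-1),\qquad M^-(s,t)\le CM^-(s+1,t).\tag{2.4}$$
Replacing $X$ by $-X$ reflects the indices and interchanges $M^+$ and $M^-$.

**Lemma 2.4.** *Let $a\in A$ and $R\ge2$. For at least one of the fields $X$ and $-X$, there are integers $s<t$ such that*
$$M^\pm(s,t)\le CR,\qquad\operatorname{vol}_m\Gamma(s,t)\ge cR(\log R)^{-1/(2k)}.\tag{2.5}$$

*Proof.* Consider any interval, which we relabel $[0,T]$, and let $M$ be the larger of $M^\pm(0,T)$. Define
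$$G_1=\mathrm{Id},\qquad G_{i+1}=P_iG_iP_i^*+\mathrm{Id}.$$
Then $\Gamma(0,j)$ is the image of the unit ball under $G_j^{1/2}$. If $\alpha_j$ and $\beta_j$ are the largest and smallest eigenvalues of $G_j$, we therefore have
$$1\le\beta_j\le\alpha_j\le M^2,\qquad M^+(0,T)^{2k}\le\sum_{j=1}^T\alpha_j^k.\tag{2.6}$$

We claim that
$$\sum_{j=1}^T\frac1{\beta_j}\le C(1+\log M).\tag{2.7}$$
We may assume $T\ge2$. In orthonormal bases,
$$(\det P_i)^2\det G_i=\det(G_{i+1}-\mathrm{Id})\le e^{-1/\beta_{i+1}}\det G_{i+1}.$$
Multiplying these inequalities gives
$$\exp\Big(\sum_{j=2}^T\frac1{\beta_j}\Big)\le\frac{\det G_T}{\det(P_{T-1}\cdots P_1)^2}.$$
Test the definition of $M^-$ with $\xi_T=0$, a unit vector $\xi_{T-1}$, and $\xi_i=P_i^{-1}\xi_{i+1}$ for $i<T-1$. This yields $\|(P_{T-1}\cdots P_1)^{-1}\|\le CM$. The quotient above is thus at most $CM^{4m}$, which proves (2.7).

By (2.6) and (2.7), $T\le CM^2(1+\log M)$, so $M\ge R$ on all long intervals. Take a shortest interval on which $M\ge R$. Then $M\le CR$ by (2.4). After changing the sign of $X$ if necessary and relabeling, we have $M^+(0,T)\ge R$. Hence
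$$R^{2k}\le\sum_j\alpha_j^k\le C\log R\cdot\max_j\alpha_j^k\beta_j.$$
For a maximizing $j$, since $m\ge2$ and $\beta_j\ge1$,
$$\det G_j\ge\alpha_j\beta_j^{m-1}\ge(\alpha_j^k\beta_j)^{1/k}\ge cR^2(\log R)^{-1/k}.$$
The interval $[0,j]$ satisfies (2.5). □

Let $\delta>0$ be small and put
$$R=c_0\,\delta^{1/k-1},$$
where $c_0\in(0,1]$ will be fixed in the next lemma. Call $a\in A$ *good* if the conclusion of Lemma 2.4 holds for $X$ itself. For each good $a$, choose $s,t$ as in (2.5) and set
$$E(a)=\{\phi_\tau(x_t+\delta v):|\tau|\le\tau_0,\ v\in\Gamma(s,t)\}.$$
Since $|\delta v|\le CR\delta\le C\delta^{1/k}$, this set lies in a flow box. Consequently
$$\operatorname{vol}E(a)\ge c\,\delta^mR(\log R)^{-1/(2k)}.\tag{2.8}$$

**Lemma 2.5.** *There are $c_0\in(0,1]$ and $C_1$ such that, for small $\delta$, any good points $a,a'$ with $E(a)\cap E(a')\ne\emptyset$ satisfy $\lambda(a,a')\le C_1\delta^2$.*

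*Proof.* The constants in this proof do not depend on $c_0\in(0,1]$. By symmetry, it suffices to show that $d(a,a')\le C\delta^2$.

Write a common point as $\phi_\tau(x_t+\xi_t)$, where $\xi=(\xi_s,\dots,\xi_t)$ satisfies
$$\xi_s=0,\qquad\Delta^+(\xi)\le\delta,\qquad\|\xi\|\le CR\delta\le C\delta^{1/k}.$$
The common point has a similar representation along the orbit of $a'$. Apply Lemma 2.3 (i) to that representation, with a time shift of size at most $2\tau_0$. Together with Lemma 2.2, this gives $d(x_t+\xi_t,a')\le C\delta^2$.

Choose a curve $\gamma$ from $a'$ to $x_t+\xi_t$ with $J(\gamma)\le C\delta^2$. Prolong it to the whole past by the orbit of $a'$. By Lemma 2.2,
$$d(z,a')\le C\delta^2\quad\text{for every point }z\text{ of }\gamma.\tag{2.9}$$

We show that $\gamma$ follows the orbit of $a$ back to $x_s$. Put $\zeta_t=\xi_t$. Using Lemma 2.3 (ii), we construct successively earlier points $x_i+\zeta_i$ of $\gamma$, for $i=t-1,\dots,s$, such that
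$$\|(\zeta_i,\dots,\zeta_t)\|\le\delta^{1/k}.\tag{2.10}$$
For $i=t$, inequality (2.10) holds if $c_0$ is small. Suppose that it holds for $i+1$, so that Lemma 2.3 (ii) provides $\zeta_i$. The pieces of $\gamma$ used so far do not overlap, and hence
$$\Delta^-(\zeta_i,\dots,\zeta_t)^2\le C\big(J(\gamma)+\|(\zeta_{i+1},\dots,\zeta_t)\|^{2k}\big)\le C\delta^2.$$
On $[i,t]$, the sequence $\omega=\zeta-\xi$ thus satisfies $\omega_t=0$ and $\Delta^-(\omega)\le C\delta$. Therefore $\|\omega\|\le CM^-(i,t)\delta\le CR\delta$, and
$$\|(\zeta_i,\dots,\zeta_t)\|\le CR\delta=Cc_0\,\delta^{1/k}.$$
We fix $c_0$ so that $Cc_0\le1$. This closes the induction.

On the full interval $[s,t]$ we now have
$$\omega_s=\zeta_s,\qquad\omega_t=0,\qquad\Delta^+(\omega)\le C\delta,\qquad\|\omega\|^{2k}\le C\delta^2.$$
Lemma 2.3 (i) gives $d(x_t,x_s+\zeta_s)\le C\delta^2$. With (2.9) and $d(a,x_t)=0$, we conclude that $d(a,a')\le C\delta^2$. □

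**Theorem 2.6.** *Let $n\ge3$ and $1<k\le2$, and let $X$ be a $C^k$ vector field on $\mathbb T^n$ without zeros. Then*
$$N(\varepsilon)\le C\varepsilon^{-\theta(n,k)}|\log\varepsilon|^{1/(2k)}\quad\text{for }0<\varepsilon\le\tfrac12.$$

*Proof.* As $N$ is nonincreasing, we may assume that $\varepsilon$ is small. Choose $c_0$ and $C_1$ to work for both $X$ and $-X$, and write $\varepsilon=C_1\delta^2$.

Let $D\subset A$ have pairwise $\lambda$-distances greater than $\varepsilon$. By Lemma 2.5, the sets $E(a)$ of its good points are disjoint. By (2.8), the number of these points is at most
$$C\delta^{-(m-1)-1/k}|\log\delta|^{1/(2k)}.$$
The remaining points are good for $-X$, and the same bound applies to them. A maximal such $D$ is an $\varepsilon$-uniqueness set by Proposition 2.1. Finally, $m-1+1/k=2\theta(n,k)$. □

Combining this with Theorem 3.1 below, we obtain the exponent.

**Corollary 2.7.** *Let $n\ge3$. For $1<k\le2$, the maximum of*
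$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}$$
*over the $C^k$ fields on $\mathbb T^n$ without zeros is $\theta(n,k)$. It is attained by a field for which the limit exists. For $2<k\le\infty$, the corresponding supremum lies between $\theta(n,k)$ and $(2n-3)/4$.*

Theorem 2.6 extends to a $C^2$ Tonelli Hamiltonian $H$ on $\mathbb T^n\times\mathbb R^n$, provided that $H(x,Dw)=0$ has a $C^1$ solution $w$ for which $X=D_pH(x,Dw)$ is $C^k$ and has no zeros. Indeed, on any fixed ball of momenta there is $\mu\ge1$ with
$$X\cdot p+\tfrac1{2\mu}|p|^2\le H(x,Dw+p)\le X\cdot p+\tfrac\mu2|p|^2.$$
For a large enough ball, it follows that $v\mapsto w+v/\mu$ and $v\mapsto(v-w)/\mu$ carry subsolutions of one equation to subsolutions of the other, preserving strictness. Now $d(x,y)$ is the maximum of $v(x)-v(y)$ over subsolutions, and $A$ consists of the points near which no subsolution is strict [3]. So the two Aubry sets coincide, and the two pseudo metrics $\lambda$ are comparable.

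## 3. Examples

In this section we prove the following result. As before, $m=n-1$.

**Theorem 3.1.** *Let $n\ge3$ and $1<k\le\infty$. There is a $C^k$ vector field $X$ on $\mathbb T^n$, with last component identically $1$, such that*
$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\theta(n,k).$$

We first write, for each large integer $\ell$, a program that stores many digits in $m$ real variables and corrects small errors. We then run all these programs with a single diffeomorphism. We use the maximum norm on $\mathbb R^m$ and put $Q=[-\frac18,\frac18]^m$. In the first two lemmas the constants depend only on $m$ and $k$, and on $\kappa$ where indicated.

A *step* is a map of $\mathbb R^m$ which changes one coordinate by
$$x_j\leftarrow\mu x_j+g(x_i),\qquad i\ne j,\quad\mu\in\{\tfrac12,1,2\},$$
where $g$ is smooth.

**Lemma 3.2.** *For each large $\ell$ there is a sequence of $T\le\ell^3$ steps such that $2m$ divides $T$, the $t$-th step changes the coordinate whose index is congruent to $t$ modulo $m$, and all its functions $g$ satisfy*
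$$\|g\|_{C^\kappa}\le\ell^{C_\kappa}\quad\text{for every finite }\kappa\le k.\tag{3.1}$$
*Moreover, there are at least $(\ell/100)^{2\theta(n,k)\ell}$ families $(\Psi_0,\dots,\Psi_T)$ of invertible affine maps of $\mathbb R^m$, with distinct points $\Psi_0(0)$, such that:*

(a) *for $e\in Q$, the $t$-th step sends $\Psi_{t-1}(e)$ to $\Psi_t(e)$, and all these points lie in $[-2\ell,2\ell]^m$;*

(b) *$\Psi_T=\Psi_0\circ\Theta$, where $\Theta$ is linear and $\|\Theta\|\le\frac12$;*

(c) *$\|D\Psi_t^{-1}\|\le C^\ell\ell^\ell$ for all $t$.*

*Proof.* Let $B$ be the power of $2$ with $\ell\le B<2\ell$. Put $r=\lfloor\ell/k\rfloor+1$, so that $1\le r\le\ell$. A *digit* is an integer $q$ with $|q|\le B/100$. For a word $w=q_1\cdots q_j$ of length $|w|=j$ and a real *tail* $e$, put
$$[w;e]=\sum_{i=1}^jq_iB^{-i}+B^{-j}e.$$
Then
$$[qw;e]=\frac{q+[w;e]}B,\qquad[wq;e]=\Big[w;\frac{q+e}B\Big],\qquad B^{|w|}[w;e]\in e+\mathbb Z.$$
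If $|e|\le\frac14$, then $|q+e|/B\le\frac18$ and $|[w;e]|\le\frac14$.

Fix a smooth $1$-periodic function $\psi$ with $\psi(z)=z$ for $|z|\le\frac14$, and put $\varrho(z)=z-\psi(z)$. Thus $\varrho$ rounds to the nearest integer any number within $\frac14$ of $\mathbb Z$.

Consider two coordinates $x=[w;e]$ and $y=[w';e']$. We call $\overline{w'}w$ their *tape*, where the bar denotes reversal. The *cut* is the place between $\overline{w'}$ and $w$. We describe four operations. The steps that they use depend on the lengths of the words, but not on their digits.

*Moving the cut.* Let $|e|,|e'|\le\frac14$. The assignments
$$x\leftarrow Bx,\qquad y\leftarrow y+\varrho(x),\qquad x\leftarrow x-\varrho(y),\qquad y\leftarrow y/B$$
turn $([qw;e],[w';e'])$ into $([w;e],[qw';e'])$. They take $2\log_2B+2$ steps. Interchanging $x$ and $y$ if necessary, we can thus move the cut in either direction without changing the tape or the tails.

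*Exchanging the tails.* Suppose that the tape has at least $\ell+r-1$ digits and that $|e|,|e'|\le\frac18$. Move the cut so that $|w|=r$. The step
$$y\leftarrow y\pm B^{-|w'|}\psi(B^rx)\tag{3.2}$$
replaces $e'$ by $e'\pm e$. Since $|w'|\ge\ell-1$ and $\kappa r\le\ell+\kappa$, its function has $C^\kappa$ norm at most
$$C_\kappa B^{\kappa r-|w'|}\le C_\kappa B^{\kappa+1}.$$
In the same way, after moving the cut so that $|w'|=r$, we can add $\pm e'$ to $e$. Three such additions give
$$(e,e')\to(e,e+e')\to(-e',e+e')\to(-e',e).$$
The tails remain in $[-\frac14,\frac14]$, and at the end $|w|=r$.

*Rotating the tape.* Suppose that the tape has at least $\ell+r$ digits and that $|e|,|e'|\le\frac18$. Arrange that $|w|=r$, and write $w=w_0q$. Regard $x$ as $[w_0;(q+e)/B]$ and exchange the tails. The new tail of $y$ is $(q+e)/B$, which we read as a last digit $q$ followed by the tail $e$. So $q$ has passed from the right end of the tape to the left end, and the tails have become $(-e',e)$.

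*Contracting the tails.* Start with $|w|=r$, $|w'|=\ell$ and $|e|,|e'|\le\frac18$, and proceed as follows.

1. Divide $x$ by $B^2$. The tape becomes $\overline{w'}\,00\,w$.
2. Rotate $r$ times. The tape becomes $w\,\overline{w'}\,00$.
3. Absorb the last zero into the tail of $x$. This takes no step and divides that tail by $B$. Exchange the tails, and absorb the other zero.
4. Rotate $\ell$ times.

The original words are now restored. The pair of tails has been divided by $B$ and rotated through a multiple of $\pi/2$. Throughout, both words have length at most $\ell+2$.

The program applies this last operation to the pairs $(x_1,x_j)$ for $j=2,\dots,m$. It has $O(\ell^2\log\ell)$ steps. We insert identity steps to obtain the cyclic order and the divisibility by $2m$. All coordinates that occur lie in $[-B,B]$, so we may cut off $\varrho$ outside a slightly larger interval. Then (3.1) holds.

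For words $w_1,\dots,w_m$ of lengths $r,\ell,\dots,\ell$, put
$$\Psi_0(e)=([w_1;e_1],\dots,[w_m;e_m]).$$
Different choices give different points $\Psi_0(0)$, and there are at least $(\ell/100)^{(m-1+1/k)\ell}$ choices. Every step acts affinely on the current image of $Q$. This defines $\Psi_t$ and gives (a). Property (b) holds with $\|\Theta\|\le1/B$.

At any moment, each coordinate equals a constant plus its current tail multiplied by at least $B^{-\ell-2}$. The current tails are obtained from $e$ by a linear map whose inverse has norm at most $CB^m$. Since $B<2\ell$, this gives (c). □

The step (3.2) is the only place where $k$ limits the length $r$. This is the source of the term $1/(2k)$ in the exponent.

An *$\eta$-pseudo-orbit* of a map $F$ is a sequence with $|y_{i+1}-F(y_i)|\le\eta$ for all $i\ge0$.

**Lemma 3.3.** *There is a $C^k$ vector field $b(t,x)$ on $\mathbb R^m$, compactly supported in $(0,1)\times\mathbb R^m$, whose time-one map $F$ has the following property. For every large $\ell$, it has at least $c^\ell\ell^{2\theta(n,k)\ell}$ periodic points on distinct orbits, such that a $c^\ell\ell^{-\ell}$-pseudo-orbit starting at one of them never meets the orbit of another.*

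*Proof.* Put $\sigma=(-1)^{m-1}$ and $I=[\frac32,2]$. Choose three disjoint intervals $I^{1/2},I^1,I^2$ of positive length in $I$. Choose a smooth function $\nu:\mathbb R\to[\frac12,2]$ which equals $\mu$ on $I^\mu$. Define
$$F_0(x)=(x_1/2,x_2,\dots,x_{m-1},2x_m)\quad\text{on }U=[-2,2]^{m-1}\times[-1,1],$$
$$F_0(x)=(x_2,\dots,x_m,\sigma\nu(x_m)x_1)\quad\text{on }V=[-1,1]\times I^{m-1}.$$
Both formulas define orientation-preserving diffeomorphisms of $\mathbb R^m$. The boxes $U$ and $V$ are disjoint. So are their images, which lie in $\{|x_1|\le1\}$ and $\{x_1\ge\frac32\}$ respectively.

We recall the disc theorem [5, Chapter 8, Section 3]. Two orientation-preserving embeddings of a closed $m$-disc in a connected oriented $m$-manifold without boundary differ by a compactly supported smooth isotopy. Apply it to a disc slightly larger than $U$. Then apply it to a disc slightly larger than $V$, in the complement of the image of the first disc, which is connected because $m\ge2$. This extends $F_0$ to the endpoint of a compactly supported smooth isotopy of $\mathbb R^m$ starting at the identity.

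Fix $\ell$ and repeat the program of Lemma 3.2 periodically. Let $z_1,\dots,z_m$ be the initial coordinates, and let $z_{t+m}$ be the value produced by the $t$-th step. Then
$$z_{t+m}=\mu_tz_t+g_t(z_{t+1},\dots,z_{t+m-1}),$$
where $\mu_t$ and $g_t$ are $T$-periodic in $t$.

For all $\ell\ge\ell_0$ and all $t$ modulo $T=T(\ell)$, choose pairwise disjoint intervals $I_{\ell,t}$ of length $\ell^{-5}$ with
$$I_{\ell,t+m-1}\subset I^{\mu_t}.$$
This is possible for large $\ell_0$, because the total length is at most $\sum_{\ell\ge\ell_0}\ell^{-2}$. Let $c_{\ell,t}$ be their centers, and put
$$Z_t=c_{\ell,t}+\sigma^{\lfloor t/m\rfloor}\ell^{-7}z_t.$$
This change of variables is $T$-periodic, since $2m$ divides $T$. If $|z_t|\le2\ell$, then $Z_t$ lies in the middle half of $I_{\ell,t}$. For such sequences the recurrence becomes
$$Z_{t+m}=\sigma\nu(Z_{t+m-1})Z_t+h_{\ell,t}(Z_{t+1},\dots,Z_{t+m-1}).\tag{3.3}$$
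After multiplication by cutoffs, $h_{\ell,t}$ is supported in $I_{\ell,t+1}\times\dots\times I_{\ell,t+m-1}$. It still satisfies a bound of the form (3.1). Hence
$$h=\sum_{\ell\ge\ell_0}2^{-\ell}\sum_{t=1}^{T(\ell)}h_{\ell,t}$$
is of class $C^k$ and is supported in $I^{m-1}$. Its terms have disjoint supports, and $|h|\le1$ if $\ell_0$ is large.

Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $[-3,3]$. Let $F$ be $F_0$ followed by the time-one map of the field
$$\chi(x_m)\,h(x_1,\dots,x_{m-1})\,\partial_m.$$
Running the two isotopies one after the other, with smooth cutoffs in time, gives the field $b$. On $U$ we have $F=F_0$. On $V$, the map $F$ is $F_0$ with $h(x_2,\dots,x_m)$ added to the last coordinate.

By (3.3), $F$ sends the point $Y_t=(2^{-\ell}Z_t,Z_{t+1},\dots,Z_{t+m-1})\in V$ to
$$(Z_{t+1},\dots,Z_{t+m-1},2^{-\ell}Z_{t+m}).$$
The next $\ell$ iterations take place in $U$ and lead to $Y_{t+1}$. Thus $F^{\ell+1}$ performs one step of the program.

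Put $S=(\ell+1)T$. Each family in Lemma 3.2 now gives invertible affine maps $\Lambda_0,\dots,\Lambda_S$ with
$$F\circ\Lambda_i=\Lambda_{i+1}\ \text{ on }Q\quad(0\le i<S),\qquad\Lambda_S=\Lambda_0\circ\Theta,$$
$$\|D\Lambda_i^{-1}\|\le K:=2^\ell\ell^7C^\ell\ell^\ell.$$
The point $\Lambda_0(0)$ is periodic, and its orbit attracts every point of $\bigcup_i\Lambda_i(Q)$.

Let $\eta=1/(16SK)$, and consider an $\eta$-pseudo-orbit starting at $\Lambda_0(e)$ with $|e|\le\frac1{16}$. In the coordinates $\Lambda_i^{-1}$, it moves by at most $K\eta$ at each iteration. It therefore stays in $Q$ for $S$ iterations. It then arrives at a point $\Lambda_0(\Theta e')$ with $e'\in Q$, and $|\Theta e'|\le\frac1{16}$. By induction, it never leaves $\bigcup_i\Lambda_i(Q)$. In particular, it meets no other periodic orbit.

Finally, $\eta\ge c^\ell\ell^{-\ell}$, and each orbit contains at most $S\le2\ell^4$ of the distinct points $\Lambda_0(0)$. Keeping one point from each orbit proves the lemma. □

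*Proof of Theorem 3.1.* After a fixed affine change of the variable $x$, we may assume that the field $b$ of Lemma 3.3 is supported in $(0,1)^{m+1}$. Define
$$X(x',x_n)=(b(x_n,x'),1)\quad\text{on }\mathbb T^m\times\mathbb T.$$
Its return map to $\{x_n=0\}$ is $F$. If $y$ is a periodic point of $F$, then $(y,0)\in A$.

Let $y,y'$ be two of the periodic points of Lemma 3.3 for the same $\ell$. Let $\gamma$ be a curve from $(y,0)$ to $(y',0)$ with small action. Prolong it to $[0,\infty)$ by the flow, and lift its last coordinate to $\mathbb R$, starting at $0$. Let $s_i$ be the first time at which that coordinate equals $i$, and write $\gamma(s_i)=(y_i,i)$.

Since the last component of $X$ is $1$, estimate (2.2) gives $|s_{i+1}-s_i-1|\le CJ(\gamma)^{1/2}$. A second application gives
$$|y_{i+1}-F(y_i)|\le CJ(\gamma)^{1/2}.$$
For large $i$, the point $y_i$ lies on the orbit of $y'$. Lemma 3.3 therefore implies, for a suitable fixed $c\in(0,1)$, that
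$$d\big((y',0),(y,0)\big)\ge\varepsilon_\ell:=c^\ell\ell^{-2\ell}.\tag{3.4}$$

We have found at least $c^\ell\ell^{2\theta(n,k)\ell}$ points of $A$ at mutual $\lambda$-distance at least $2\varepsilon_\ell$. By Proposition 2.1, $N(\varepsilon)$ is at least this number whenever $\varepsilon<\varepsilon_\ell$. For $\varepsilon_{\ell+1}\le\varepsilon<\varepsilon_\ell$, we obtain
$$\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{2\theta(n,k)\,\ell\log\ell-C\ell}{2\ell\log\ell+C\ell}.$$
Letting $\ell\to\infty$ completes the proof. □

The lower bound in these examples is not tied to the formula (1.1), or even to point values. Let $a_1,\dots,a_L$ be the points just constructed for a given $\ell$. For $v\in[0,\varepsilon_\ell]^L$, the function
$$u_v=\min_i\big(d(\cdot,a_i)+v_i\big)$$
solves (1.2), and $u_v(a_i)=v_i$ by (3.4). Apply the Borsuk–Ulam theorem on the boundary of this cube. It shows that every map $\mathcal S(A)\to\mathbb R^{L-1}$ which is continuous in the uniform norm takes the same value at two solutions at distance at least $\varepsilon_\ell$. Thus at least $\varepsilon^{-\theta(n,k)+o(1)}$ continuous real measurements are needed to recover all solutions to within $\varepsilon$.

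We leave open whether Theorem 2.6 holds for $k>2$, with $\varepsilon^{-o(1)}$ in place of the logarithmic factor.
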